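\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Last Iterate Convergence of an Adaptive Popov Method for Non-monotone Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vankov, Nedi\'c and Sankar proved that the stochastic Popov method converges almost surely to a solution when the operator is $p$-quasi sharp and grows linearly, and the noise has bounded variance. We clip the samples and double or halve the stepsize according to how far the iterates travel. The method then converges almost surely, and in every moment, with \emph{no growth condition} on the operator and with noise that has only a $q$-th moment, $q\in(1,2]$. The operator may be discontinuous and the solution set unbounded. We also determine the best possible speed of convergence. For $p>1$, the last iterate is almost surely within $\mathcal O((\log\log k/k)^{\gamma})$ of its limit, where $\gamma=\frac{q-1}{q(p-1)}$, and no algorithm does better. Under a uniform moment bound on the samples, the optimal mean square rate is $k^{-2\gamma}$ for $p>1$ and is geometric for $p=1$, although the noise does not vanish. A single stepsize rule that depends only on $q$ attains the almost sure rates for all $p\ge1$, up to a polylogarithmic factor in the number of samples.
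\end{abstract}

\section{Introduction}

Stochastic variational inequalities (SVIs) describe optimization problems, saddle point problems and games whose data are available only through samples. The method of Popov~\cite{popov} is a standard tool for solving them. Like the extragradient method it has an extrapolation step, but it draws only one sample per iteration.

When the operator is not monotone, some other structure has to force convergence. Vankov, Nedi\'c and Sankar~\cite{vns23} proposed \emph{$p$-quasi sharpness}: $\la F(u),u-u^*\ra\ge\mu\,\mathrm{dist}^p(u,U^*)$ for every feasible $u$ and every $u^*$ in the solution set $U^*$. Their main result \cite[Theorem~3.3]{vns23} also assumes linear growth of $F$, bounded variance, and deterministic stepsizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. It states that (a) the iterates converge almost surely (\emph{a.s.}) to a solution, (b) their second moments are bounded, and (c) they converge in mean square if $U^*$ is bounded.

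That theorem gives no speed of convergence. Its growth condition also excludes every problem with $p>2$, an unbounded constraint set and a compact solution set \cite[Proposition~2.7]{vns23}. We remove both limitations by changing only the scalars that multiply the samples in the Popov recursion. There is no averaging, mini-batching or resetting. Some change is necessary: with deterministic non-summable stepsizes, the method can diverge without a growth condition, and it misses the optimal rate when $p<2$ (Proposition~\ref{prop-det}).

\subsection{Our contributions}

Table~\ref{tab} compares the rates in the finite variance case.
\begin{itemize}
\item Our main result is \emph{a.s.}\ convergence to a solution for operators that are merely bounded on bounded sets (Theorem~\ref{thm-main}). The noise may have infinite variance and may grow with the iterate. Quasi sharpness is replaced by a qualitative condition. Conclusions (b) and (c) hold for moments of all orders and for unbounded $U^*$.
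\item The same stepsize rule, which uses no problem data except $q$, is nearly optimal for all $p\ge1$ simultaneously (Theorem~\ref{thm-A}). All our rates bound the distance from the last iterate to its \emph{limit}, and hence also its distance to $U^*$.
\item When $p>1$ is known, we obtain the \emph{a.s.}\ rate $(\log\log k/k)^\gamma$, still without a growth condition or any other constants (Theorem~\ref{thm-B}). With known constants and a uniform moment bound, we obtain mean square rates with no logarithms, including a geometric rate for $p=1$ (Theorem~\ref{thm-C}).
\item We prove matching lower bounds for all algorithms, including the iterated logarithm (Theorem~\ref{thm-lower}).
\end{itemize}

\subsection{Related Work}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
& Earlier, in mean & Thm~\ref{thm-C}, in mean & Thm~\ref{thm-B}, \emph{a.s.} & Thm~\ref{thm-A}, \emph{a.s.}\\
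\midrule
$p=1$ & $k^{-1}$ \cite{vns23} & $e^{-\Omega(k)}$ & & $e^{-\tilde\Omega(k)}$\\
$1<p\le2$ & $k^{-1}$ \cite{vns23} & $k^{-\frac1{p-1}}$ & $(\frac{\log\log k}{k})^{\frac1{p-1}}$ & $\tilde{\mathcal O}(k^{-\frac1{p-1}})$\\
$p>2$ & $k^{-\frac1p+\delta}$, averaged \cite{vns24} & $k^{-\frac1{p-1}}$ & $(\frac{\log\log k}{k})^{\frac1{p-1}}$ & $\tilde{\mathcal O}(k^{-\frac1{p-1}})$\\
\bottomrule
\end{tabular}
\caption{Squared error after $k$ samples for $q=2$, where $\delta>0$ is arbitrary and tildes hide logarithms. For $p<2$, the bound of \cite{vns23} assumes a compact set, a setting covered by Theorem~\ref{thm-C}. The bound of \cite{vns24} assumes generalized smoothness. The last two columns assume neither growth nor continuity.}
\label{tab}
\end{table}

The closest work after \cite{vns23} is \cite{vns24}, by the same authors. It proves \emph{a.s.}\ convergence of clipped projection and extragradient methods for $p$-quasi sharp operators. It uses two samples per iteration, bounded variance, and a generalized smoothness condition that implies continuity and limits growth. More recent \emph{a.s.}\ convergence results treat Lipschitz stochastic approximation with a $q$-th noise moment~\cite{nguyen} and extragradient methods under quasi-strict monotonicity~\cite{yoon}. Pischke and Powell~\cite{pp} derive rates for stochastic quasi-Fej\'er sequences under general regularity conditions. The classical way to avoid growth conditions is to reset the iterate whenever it leaves an expanding ball~\cite{chen}.

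For $q=2$, the exponent $\gamma$ is known from convex minimization under growth conditions, where it is attained by epochs with shrinking stepsizes~\cite{jn,rs,xly}. For sharp nonconvex minimization, Davis, Drusvyatskiy and Charisopoulos~\cite{ddc} reach a prescribed accuracy $\epsilon$ with probability $1-\delta$ from $\mathcal O(\log(1/\epsilon)\log(\log(1/\epsilon)/\delta))$ samples. In dimension one, Yu, Banerjee and Ritov~\cite{ybr} give a root-finding method that adapts to an unknown exponent. Our results concern a single infinite trajectory, in any dimension, for operators that need not be gradients and may have many solutions.

Besides the epochs just mentioned, we borrow three ideas. Clipping for heavy-tailed SVIs is analyzed in \cite{gorbunov,sadiev}. Tuning a stepsize by the distance travelled is the idea of \cite{ch,dog}. Backing up one scale to repair an error comes from noisy binary search~\cite{feige}.

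Section~\ref{sec-problem} gives the assumptions and the method. Sections~\ref{sec-conv} and~\ref{sec-lower} state the upper and lower bounds, and Section~\ref{sec-disc} discusses what remains open. The proofs are in the appendices.

\section{Variational Inequality Problem}\label{sec-problem}

Let $U\subseteq\R^m$ be closed and convex, and let $F(u)=\E[\Phi(u,\xi)]$ be a measurable operator from $U$ to $\R^m$. As in \cite{vns23}, the solution set
\[
U^*=\{z\in U\mid \la F(z),u-z\ra\ge0\ \text{ for all }u\in U\}
\]
is assumed to be nonempty and closed. We write $d(u)=\mathrm{dist}(u,U^*)$, and $P_U$ for the projection on $U$.

At iteration $k\ge0$, the method queries a point $h_k$ and receives $\Phi_k=\Phi(h_k,\xi_k)$. Let $e_k=\Phi_k-F(h_k)$, and let $\cF_k$ be the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{k-1}$.

\begin{assumption}\label{as-noise}
There are $q\in(1,2]$ and $\sigma>0$ such that for all $k$,
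\[
\E[e_k\mid\cF_k]=0,\qquad \E[\|e_k\|^q\mid\cF_k]\le\sigma^q(1+\|h_k\|)^q .
\]
\end{assumption}

\begin{assumption}\label{as-bdd}
The operator $F$ is bounded on bounded subsets of $U$.
\end{assumption}

For convergence we need only a version of variational stability~\cite{mz} that is suited to discontinuous operators.

\begin{assumption}\label{as-stable}
We have $\la F(u),u-z\ra\ge0$ for all $u\in U$ and $z\in U^*$. For all $R,\delta>0$, this quantity is bounded away from zero on the pairs with $\|u\|,\|z\|\le R$ and $d(u)\ge\delta$.
\end{assumption}

For rates we use $p$-quasi sharpness on bounded sets.

\begin{assumption}\label{as-sharp}
There is $p\ge1$ such that for every $R>0$, some $\mu_R>0$ satisfies
\[
\la F(u),u-z\ra\ge\mu_R\,d(u)^p\qquad\text{for all }u\in U,\ z\in U^*\text{ with }\|u\|,\|z\|\le R.
\]
\end{assumption}

If one constant $\mu$ works for all $R$, then $F$ is $p$-quasi sharp in the sense of \cite{vns23}. That property, for any $p>0$, implies Assumption~\ref{as-stable}. Thus Assumptions~\ref{as-noise}--\ref{as-stable} hold with $q=2$ in the setting of \cite[Theorem~3.3]{vns23}.\footnote{The noise assumption of \cite{vns23} is written conditionally on $h_k$, and its proof uses it conditionally on the whole past.} They also hold for the discontinuous operator of \cite[Example~2.6]{vns23} for every $p\ge1$. When $p>2$, that operator is covered by neither \cite{vns23} nor \cite{vns24}.

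Nothing is lost by taking $p\ge1$. If some $u\in U$ is not a solution, then quasi sharpness gives $\|F(v)\|\ge\mu\,d(v)^{p-1}$ on the open segment from $u$ to a nearest solution. For $p<1$ this contradicts Assumption~\ref{as-bdd}. Throughout, we set
\[
\nu=1-\frac1q,\qquad \gamma=\frac{\nu}{p-1}\quad(p>1).
\]

\paragraph{The method.}
Let $[v]_\tau=\min\{1,\tau/\|v\|\}\,v$ denote clipping. Fix $u_0\in U$ and put $\Phi_{-1}=0$. The iterations are divided into consecutive \emph{blocks}. A block that starts at time $s$ from the point $x=u_s$ has a radius $r>0$, a gain $c\in(0,1]$, and two positive integers $L$ and $M$. Unless stated otherwise, its scale is $w=1+\|x\|+2r$. For $k=s,s+1,\dots$, it performs the Popov updates
\begin{equation}\label{eq-popov}
h_k=P_U\big(u_k-\alpha[\Phi_{k-1}]_\tau\big),\qquad
u_{k+1}=P_U\big(u_k-\alpha[\Phi_k]_\tau\big),
\end{equation}
where
\[
\tau=wM^{1/q},\qquad \alpha=\frac{cr}{L\tau}.
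\]
After each iteration $k$, the following conditions are tested in order, and the first one that holds ends the block:
\begin{enumerate}
\item the block \emph{exits} if $\|u_{k+1}-x\|>r$;
\item it \emph{saturates} if $\sum_{i=s}^k\|[\Phi_i]_\tau\|^2\ge L\tau^2/c$;
\item it \emph{completes} if $k+1=s+LM$.
\end{enumerate}
The next block starts from the final point $x^+=u_{k+1}$. Since $\alpha\tau\le r$, all points $u_k,h_k$ of a block, and also $x^+$, lie within distance $2r$ of $x$.

\section{Last Iterate Convergence Analysis}\label{sec-conv}

All our upper bounds follow from one lemma about a single block. With high probability, an exit shows that the radius was not much larger than the distance to $U^*$. A completion shows that the final point is close to $U^*$. The first of these statements does not depend on the size of $F$, which is why no growth condition will be needed.

\begin{lemma}\label{lem-block}
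Let $\la F(u),u-z\ra\ge0$ for all $u\in U$ and $z\in U^*$. Consider a block that starts at a stopping time $s$ with $\cF_s$-measurable parameters. Suppose that $\E[e_k\mid\cF_k]=0$ and $\E[\|e_k\|^q\mid\cF_k]\le(\sigma w)^q$ during the block. Put
\[
\Gamma=10(1+\sigma^q),\qquad \eta=\sqrt{5\Gamma c}.
\]
There is an event of probability at least $1-2e^{-L}$ given $\cF_s$, on which we call the block \emph{good} and the following statements hold.
\begin{itemize}
\item[(a)] For all $z\in U^*$, we have $\|x^+-z\|^2\le\|x-z\|^2+\eta^2r(r+\|x-z\|)$. In particular, $\|x^+-z\|\le\|x-z\|+\eta r$ if $\eta\le1$.
\item[(b)] If $\eta\le1/3$ and the block exits, then $r\le3d(x)$.
\end{itemize}
Let $B$ be any number, possibly random, such that $\|F(h_k)\|\le Bw$ throughout the block.
\begin{itemize}
\item[(c)] If $2c(B^2+\Gamma)<1$, then the block does not saturate.
\item[(d)] Suppose that the block completes and $M\ge\max\{8\Gamma,4B^2\}$. Let $z$ be a solution nearest to $x$. Then some query point $h$ of the block satisfies
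\[
\la F(h),h-z\ra\le\frac{(2+\eta^2)\,w\,(3r+d(h))}{cM^\nu},
\]
and also $d(x^+)\le d(h)+2\eta r$ if $\eta\le1$.
\item[(e)] In (d), suppose further that $\eta\le\kappa\le1$ and $\la F(h),h-z\ra\ge\mu\,d(h)^p$. Then
\[
d(x^+)\le2\kappa r+\max\{\kappa r,\varepsilon\},\qquad\text{where }\
\varepsilon=\Big(\frac{12w}{\kappa\mu cM^\nu}\Big)^{1/(p-1)}\ \text{ for }p>1.
\]
For $p=1$, this holds with $\varepsilon=0$ provided that $\kappa\mu cM^\nu>12w$.
\end{itemize}
\end{lemma}

With the default scale we have $1+\|h_k\|\le w$, so Assumption~\ref{as-noise} implies the noise condition of the lemma.

\subsection{Almost Sure and in-Expectation Convergence}

Our first rule alternates between long blocks, which find the right radius, and short blocks, which try to shrink it quickly. It depends only on $q$.

\paragraph{Rule A.} Start with $r=1$. In round $j=1,2,\dots$, use $c=j^{-2}$ and $L=j^2$, and put $M_j=\lceil j^{3/\nu}\rceil$ and $\rho_j=2^{-j^2}$.
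\begin{enumerate}
\item Run a \emph{long} block with $M=2^jM_j$. If it exits and $r<2^j$, replace $r$ by $\max\{2r,\rho_j\}$ and repeat this step. Otherwise, halve $r$ and go to step 2.
\item Run $2^j$ \emph{short} blocks with $M=M_j$, halving $r$ after each of them.
\end{enumerate}

Whenever the iterates have a common limit $\bar u$, we write
\[
\Delta_k=\max\{\|u_k-\bar u\|,\|h_k-\bar u\|\}.
\]

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{as-noise}, \ref{as-bdd} and~\ref{as-stable}, method~\eqref{eq-popov} with Rule A has the following properties.
\begin{itemize}
\item[(a)] Almost surely, $\{u_k\}$ and $\{h_k\}$ converge to a common point $\bar u\in U^*$.
\item[(b)] $\E[\sup_k(\|u_k\|+\|h_k\|)^a]<\infty$ for every $a>0$.
\item[(c)] $\E[\Delta_k^a]\to0$ for every $a>0$, whether or not $U^*$ is bounded.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app-main}. Parts (a) and (b) of Lemma~\ref{lem-block} bound the trajectory without reference to the size of $F$. The operator is then bounded along the trajectory, and parts (c) and (d) give convergence.

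\subsection{Convergence Rates}

In almost sure statements, the constant in $\mathcal O(\cdot)$ may be random.

\paragraph{Unknown $p$.} Rule A adapts to the sharpness exponent. For $k\ge2$, let
\[
N_k=\frac{k}{(\log k)^{4+3/\nu}}.
\]

\begin{theorem}\label{thm-A}
Under Assumptions~\ref{as-noise}, \ref{as-bdd} and~\ref{as-sharp}, Rule A has the following rates.
\begin{itemize}
\item[(a)] If $p>1$, then $\Delta_k=\mathcal O(N_k^{-\gamma})$ almost surely.
\item[(b)] If $p=1$, then almost surely $\Delta_k\le e^{-N_k/K}$ for all large $k$, where $K$ depends only on $q$.
\item[(c)] If $p>1$, and $F$ is $p$-quasi sharp with linear growth $\|F(u)\|\le C\|u\|+D$, then $\sup_{k\ge2}N_k^\gamma\Delta_k$ has finite moments of all orders.
\end{itemize}
\end{theorem}

In particular, under the problem assumptions of \cite[Theorem~3.3]{vns23}, a rule with no tuning gives $\E[\Delta_k^2]=\tilde{\mathcal O}(k^{-1/(p-1)})$ for every $p>1$.

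\paragraph{Known $p>1$.} Knowledge of $p$ and $q$ is enough for the exact almost sure rate.

\paragraph{Rule B.} Start with $r=1$. Before each block, let $j-1$ be the number of earlier blocks that completed, and let $\ell-1$ be the number that did not. Use
\[
c=\ell^{-3},\qquad L=\lceil2\log(j+\ell)\rceil,\qquad M=\lceil\ell^{4/\nu}2^{j/\gamma}\rceil .
\]
Double $r$ after an exit, keep it after a saturation, and halve it after a completion.

\begin{theorem}\label{thm-B}
Let Assumptions~\ref{as-noise}, \ref{as-bdd} and~\ref{as-sharp} hold with $p>1$. With Rule B, almost surely, the iterates converge to a point $\bar u\in U^*$ and
\[
\Delta_k=\mathcal O\Big(\Big(\frac{\log\log k}{k}\Big)^{\gamma}\Big).
\]
\end{theorem}

\paragraph{Known constants.} Finally, suppose that $F$ is $p$-quasi sharp with constants $p\ge1$ and $\mu>0$, and that
\begin{equation}\label{eq-G}
\E[e_k\mid\cF_k]=0,\qquad \E[\|\Phi_k\|^q\mid\cF_k]\le G^q\qquad\text{for all }k.
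\end{equation}
When $p=1$, we take $G\ge\mu$.

\paragraph{Rule C.} Start from a radius $r_0>0$ with $r_0\ge d(u_0)$, and let $\varrho_t=(4/5)^tr_0$. In block $t=0,1,\dots$, use the radius $r_t$ and
\[
w=2G,\qquad c=360^{-2},\qquad L=16,\qquad
M=160+\Big\lceil\Big(\frac{24\cdot36^p\,G}{c\mu\varrho_t^{p-1}}\Big)^{1/\nu}\Big\rceil .
\]
Set $r_{t+1}=2r_t$ after an exit, and $r_{t+1}=\max\{r_t/2,\varrho_{t+1}\}$ otherwise.

\begin{theorem}\label{thm-C}
Let $F$ be $p$-quasi sharp and let \eqref{eq-G} hold. With Rule C, the iterates converge almost surely to a point $\bar u\in U^*$. There is a constant $K$, depending only on $p$ and $q$, such that for all $k\ge1$,
\[
\E\Big[\sup_{i\ge k}\Delta_i^2\Big]\le
\begin{cases}
Kr_0^2\exp\big(-(\mu/G)^{1/\nu}\,k/K\big), & p=1,\\[3pt]
Kr_0^2e^{-k/K}+K(G/\mu)^{2/(p-1)}\,k^{-2\gamma}, & p>1.
\end{cases}
\]
\end{theorem}

The setting of \cite[Theorem~3.8]{vns23} is a compact set $U$ with $\|F\|\le D$ and variance at most $\sigma^2$. It satisfies \eqref{eq-G} with $q=2$ and $G^2=D^2+\sigma^2$. The rate $1/k$ proved there improves to $k^{-1/(p-1)}$ for $1<p<2$, and to a geometric rate for $p=1$. By the Markov inequality and the Borel--Cantelli lemma, the convergence for $p=1$ is also geometric almost surely.

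\section{Lower Bounds}\label{sec-lower}

By an \emph{algorithm} we mean any measurable rule that computes $u_k$ and $h_k$ from $\Phi_0,\dots,\Phi_{k-1}$ and an independent random seed. Let $\mathcal P(p,q,\mu,G)$ be the class of problems on $U=[0,1]$ with i.i.d.\ samples, a unique solution $u^*$, a $p$-quasi sharp operator with constant $\mu$, and $\E|\Phi(u,\xi)|^q\le G^q$ for all $u$. These problems satisfy all assumptions of Section~\ref{sec-problem}.

\begin{theorem}\label{thm-lower}
Fix $q\in(1,2]$ and an algorithm, which may depend on $p,q,\mu,G$.
\begin{itemize}
\item[(a)] Let $p>1$. For some problem in $\mathcal P(p,q,1,1)$,
\[
\limsup_{k\to\infty}\Big(\frac{k}{\log\log k}\Big)^\gamma|u_k-u^*|\ge\frac{4^{-\gamma}}6\qquad\text{a.s.}
\]
For each $k\ge1$, some problem in this class has $\E|u_k-u^*|^2\ge(2k)^{-2\gamma}/1296$.
\item[(b)] Let $0<\mu\le G$ and $\pi=(\mu/G)^{1/\nu}$. For some problem in $\mathcal P(1,q,\mu,G)$,
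\[
\liminf_{k\to\infty}\frac1k\log|u_k-u^*|\ge-\pi\log3\qquad\text{a.s.}
\]
For each $k\ge1$, some problem in this class has $\E|u_k-u^*|^2\ge9^{-\pi k}/32$.
\end{itemize}
\end{theorem}

Thus the order in $k$ in Theorems~\ref{thm-B} and~\ref{thm-C} is optimal for $p>1$. For $p=1$, the exponent in Theorem~\ref{thm-C} is optimal up to a factor depending only on $q$.

The next result explains why we modified the method of \cite{vns23}. On $U=\R$, that method reads
\begin{equation}\label{eq-plain}
u_{k+1}=u_k-\alpha_k\Phi_k,\qquad h_{k+1}=u_{k+1}-\alpha_{k+1}\Phi_k .
\end{equation}

\begin{proposition}\label{prop-det}
Let $\alpha_k>0$ be deterministic with $\sum_k\alpha_k=\infty$, and run \eqref{eq-plain} from $u_0=h_0=1$.
\begin{itemize}
\item[(a)] There is a $2$-quasi sharp operator satisfying Assumption~\ref{as-bdd} for which $|u_k|\to\infty$, even without noise.
\item[(b)] For every $\beta>\nu$, there is i.i.d.\ additive noise satisfying Assumption~\ref{as-noise} such that, for every $F$, almost surely $|u_{k+1}-u_k|\ge k^{-\beta}$ infinitely often.
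\end{itemize}
\end{proposition}

Since $\gamma>\nu$ for $1<p<2$, part (b) shows that \eqref{eq-plain} cannot attain the rates of Theorem~\ref{thm-A} for any $p\in[1,2)$.

\section{Discussion}\label{sec-disc}

With clipping and adaptive stepsizes, the Popov method needs neither a growth condition on the operator nor a finite variance. Its last iterate attains the optimal rates for $p$-quasi sharp problems.

Several limitations remain. We do not know whether the polylogarithmic loss of Rule A is necessary when $p$ is unknown. The exact geometric rate for $p=1$ is proved only under \eqref{eq-G} with known constants. All three rules need a valid moment order $q$. The numerical constants were chosen to keep the proofs short, and we have not tested the rules in experiments. Finally, the proofs use the extrapolation step only through a bound on $\|h_k-u_k\|$. They therefore apply to the projection method as well, and do not capture the better dependence on the condition number that extrapolation gives for Lipschitz operators.

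\appendix

\section{Almost Sure and in-Expectation Convergence}

We use the Bernstein form of an inequality of Pinelis.

\begin{lemma}[{\cite[Theorem~3.4]{pinelis}}]\label{lem-pinelis}
Let $Y_1,\dots,Y_n$ be martingale differences in a Euclidean space. Suppose that, almost surely, $\|Y_i\|\le a$ for all $i$ and the sum of the conditional second moments of the $\|Y_i\|$ is at most $v$. Then for all $t>0$,
\[
\Prob\Big(\max_{l\le n}\Big\|\sum_{i\le l}Y_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem-block}}

\emph{Step 1: splitting a clipped sample.} Write $g_k=[\Phi_k]_\tau=\lambda_k\Phi_k$, where $\lambda_k=\min\{1,\tau/\|\Phi_k\|\}$. Define
\[
\theta_k=\lambda_k\mathbf 1\{\|e_k\|\le\tau\}\in[0,1],\qquad \zeta_k=g_k-\theta_kF(h_k).
\]
Then $\zeta_k=\lambda_ke_k$ if $\|e_k\|\le\tau$, and $\zeta_k=g_k$ otherwise. Hence
\[
\|\zeta_k\|^2\le\tau^2X_k,\qquad\text{where }X_k=\min\{1,\|e_k\|^2/\tau^2\}\le\|e_k\|^q/\tau^q .
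\]
Let $\bar\lambda_k=\min\{1,\tau/\|F(h_k)\|\}$, which is $\cF_k$-measurable. The function $t\mapsto\min\{1,\tau/t\}$ is $(1/\tau)$-Lipschitz on $[0,\infty)$. So $\|\zeta_k-\bar\lambda_ke_k\|$ is at most $\|e_k\|^2/\tau$ when $\|e_k\|\le\tau$, and it is at most $2\|e_k\|$ otherwise. In both cases it is at most $2\|e_k\|^q\tau^{1-q}$. Since $\tau^q=w^qM$ and $\E[\bar\lambda_ke_k\mid\cF_k]=0$, we obtain
\begin{equation}\label{eq-moments}
\E[X_k\mid\cF_k]\le\frac{\sigma^q}{M},\qquad \|\E[\zeta_k\mid\cF_k]\|\le\frac{2\sigma^q\tau}{M}.
\end{equation}

\emph{Step 2: the good event.} For $k$ in the block, let
\[
Z_k=\Big(\frac{\zeta_k}{\tau},\ \frac{\la\zeta_k,h_k-x\ra}{2r\tau},\ X_k\Big)\in\R^{m+2}.
\]
Let $Z_k=0$ after the block has ended; whether $k$ belongs to the block is $\cF_k$-measurable. We have $\|Z_k\|^2\le3X_k\le3$, and \eqref{eq-moments} gives $\|\E[Z_k\mid\cF_k]\|\le3\sigma^q/M$.

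Conditionally on $\cF_s$, apply Lemma~\ref{lem-pinelis} to $Z_k-\E[Z_k\mid\cF_k]$ for $s\le k<s+LM$, with
\[
a=4,\qquad v=3\sigma^qL,\qquad t=(4+2\sigma^q)L.
\]
These values satisfy $t^2\ge L(2v+2at/3)$. Thus, with probability at least $1-2e^{-L}$, every partial sum of the $Z_k$ has norm at most $(4+5\sigma^q)L$. This is the good event. On it,
\begin{equation}\label{eq-good}
\text{every sum of consecutive vectors $Z_k$ has norm at most }\Gamma L .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 3: the main inequality.} Let $z\in U^*$. Nonexpansiveness of $P_U$ and Young's inequality give
\begin{align*}
\|u_{k+1}-z\|^2&\le\|u_k-z\|^2-2\alpha\la g_k,u_k-z\ra+\alpha^2\|g_k\|^2\\
&\le\|u_k-z\|^2-2\alpha\la g_k,h_k-z\ra+2\alpha^2\|g_k\|^2+\|h_k-u_k\|^2 .
\end{align*}
We have $\|h_s-u_s\|\le\alpha\tau$, and $\|h_k-u_k\|\le\alpha\|g_{k-1}\|$ for $k>s$. By the saturation test, the sum of $\|g_k\|^2$ over all iterations of the block but the last is below $L\tau^2/c$. Hence each of $\sum\alpha^2\|g_k\|^2$ and $\sum\|h_k-u_k\|^2$, taken over the block, is at most
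\[
\alpha^2\tau^2(L/c+1)\le2cr^2.
\]
Next, write $h_k-z=(h_k-x)+(x-z)$. By \eqref{eq-good}, for any range of consecutive iterations in the block,
\[
2\alpha\Big|\sum_k\la\zeta_k,h_k-z\ra\Big|\le2\alpha\tau\Gamma L(2r+\|x-z\|)=2\Gamma cr(2r+\|x-z\|).
\]
Now sum the one-step inequality from any iteration $i$ of the block to its end. Since $4\Gamma+6\le5\Gamma$, we obtain for all $z\in U^*$,
\begin{equation}\label{eq-key}
\|x^+-z\|^2+2\alpha\sum_{k\ge i}\theta_k\la F(h_k),h_k-z\ra\le\|u_i-z\|^2+\eta^2r(r+\|x-z\|).
\end{equation}
Every term of the sum is nonnegative.

\emph{Step 4: consequences.} Part (a) is \eqref{eq-key} with $i=s$. For (b), let $z$ be a solution nearest to $x$. An exit gives $r<\|x^+-z\|+\|z-x\|\le2d(x)+r/3$, so $r\le3d(x)$.

For (c), use $\|g_k\|^2\le2B^2w^2+2\tau^2X_k$, the inequality $Mw^2\le\tau^2$, and \eqref{eq-good}. They give $\sum\|g_k\|^2\le2L\tau^2(B^2+\Gamma)<L\tau^2/c$.

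For (d), note that $\|F(h_k)\|\le Bw\le\tau/2$. Thus $\theta_k=1$ unless $\|e_k\|>\tau/2$, in which case $X_k>1/4$. By \eqref{eq-good}, this happens at most $4\Gamma L\le LM/2$ times. So $\theta_k=1$ for at least $LM/2$ iterations. The block did not exit, so $\|x^+-z\|\ge d(x)-r$, and therefore
\[
d(x)^2-\|x^+-z\|^2\le2d(x)\big(d(x)-\|x^+-z\|\big)\le2r\,d(x).
\]
Let $h=h_l$ minimize $\la F(h_k),h_k-z\ra$ over the block. Then \eqref{eq-key} with $i=s$ yields
\[
\alpha LM\,\la F(h),h-z\ra\le(2+\eta^2)\,r\,(r+d(x)).
\]
Since $\alpha LM=crM^\nu/w$ and $d(x)\le d(h)+2r$, the first claim of (d) follows.

For the second claim, apply \eqref{eq-key} with $i=l$ and a solution $z'$ nearest to $u_l$. As $\|x-z'\|\le r+d(u_l)$ and $\eta\le1$,
\[
d(x^+)^2\le d(u_l)^2+\eta^2r(2r+d(u_l))\le\big(d(u_l)+\sqrt2\,\eta r\big)^2 .
\]
It remains to use $d(u_l)\le d(h)+cr$ and $c=\eta^2/(5\Gamma)\le\eta/50$.

For (e), suppose that $d(h)>\kappa r$. Then $3r+d(h)\le4d(h)/\kappa$, and (d) gives $\mu\,d(h)^{p-1}\le12w/(\kappa cM^\nu)$. For $p>1$, this says that $d(h)\le\varepsilon$. For $p=1$, it contradicts the stated condition. Hence $d(h)\le\max\{\kappa r,\varepsilon\}$ in all cases, and (e) follows from (d). \qed

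\subsection{Proof of Theorem~\ref{thm-main}}\label{app-main}

Here and in Appendix~\ref{app-A}, $K$ denotes a deterministic constant that may change from line to line.

Let $x_j$ be the point from which round $j$ starts, and let $d_j=d(x_j)$. Let $a_j$ be the first radius of the round and $R_j$ the radius of its last long block. All radii are powers of two, so $R_j\le2^j$. The radii of successive long blocks at least double, and those of short blocks halve. Thus the radii of round $j$ sum to at most $3R_j$, and all its points lie within $6R_j$ of $x_j$. Also,
\begin{equation}\label{eq-aj}
a_j=R_{j-1}\,2^{-1-2^{j-1}}\le2^{\,j-2-2^{j-1}}\le\rho_j\qquad\text{for }j\ge7 .
\end{equation}

Round $j$ has at most $j^2+j+2$ long blocks, and all its blocks have $\eta=\eta_j=\sqrt{5\Gamma}/j$. Fix $j_0\ge7$ with $\eta_{j_0}\le1/12$. Let $J$ be the least $j\ge j_0$ such that all blocks of rounds $j,j+1,\dots$ are good. For $j\ge j_0$,
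\[
\Prob(J>j)\le\sum_{i\ge j}2\,(2^i+i^2+i+2)\,e^{-i^2}.
\]
Hence $J<\infty$ almost surely, and $2^J$ has finite moments of all orders.

\emph{Step 1: the radius does not overshoot.} We claim that
\begin{equation}\label{eq-R}
R_j\le8d_j+\rho_j\qquad\text{for }j\ge J.
\end{equation}
Suppose that $R_j>\rho_j$. By \eqref{eq-aj}, the last long block of the round was preceded by a long block of radius $r=R_j/2$ that exited. The earlier radii of the round sum to at most $r$. By Lemma~\ref{lem-block}(a), that block started within $d_j+\eta_jr$ of $U^*$. Lemma~\ref{lem-block}(b) now gives $r\le3d_j+r/4$, so $r\le4d_j$. This proves \eqref{eq-R}.

\emph{Step 2: stability.} Fix $j\ge J$ and a solution $z$ nearest to $x_j$. For $i\ge j$, let $Y_i=(\|x_i-z\|^2+\rho_j^2)^{1/2}$. By \eqref{eq-R}, we have $R_i\le9Y_i$. Summing Lemma~\ref{lem-block}(a) over the blocks of round $i$, we get
\[
Y_{i+1}^2\le Y_i^2+3\eta_i^2R_i\,(7R_i+\|x_i-z\|)\le(1+1728\,\eta_i^2)\,Y_i^2 .
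\]
Since $\sum_i\eta_i^2<\infty$, it follows that $Y_i\le K(d_j+\rho_j)$ for all $i\ge j$. Consequently, for $j\ge J$,
\begin{equation}\label{eq-stab}
\text{all points of rounds }j,j+1,\dots\text{ lie within }K(d_j+\rho_j)\text{ of }x_j,
\end{equation}
and all radii of these rounds are at most $K(d_j+\rho_j)$. The point $x_J$ and all earlier points lie within $6\cdot2^J$ of $u_0$. Taking $j=J$, we find that
\begin{equation}\label{eq-sup}
\sup_k(\|u_k\|+\|h_k\|)\le K2^J,\qquad\text{and}\qquad r\le w\le K2^J\ \text{ in every block}.
\end{equation}
This proves (b).

\emph{Step 3: convergence.} By \eqref{eq-sup} and Assumption~\ref{as-bdd}, $B=\sup_k\|F(h_k)\|$ is finite. Since $w\ge1$, it is admissible in Lemma~\ref{lem-block}. For all large $j$,
\begin{equation}\label{eq-late}
j\ge J,\qquad j^2>2(B^2+\Gamma),\qquad M_j\ge\max\{8\Gamma,4B^2\},\qquad R_j<2^j .
\end{equation}
In such a round no block saturates, so the last long block completes. It has $cM^\nu\ge j2^{\nu j}$. By Lemma~\ref{lem-block}(d) and \eqref{eq-sup}, there are a query point $h^{(j)}$ of this block and a solution $z^{(j)}$, both bounded in $j$, with
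\[
\la F(h^{(j)}),h^{(j)}-z^{(j)}\ra\to0.
\]
Assumption~\ref{as-stable} gives $d(h^{(j)})\to0$. The radii of the short blocks sum to at most $R_j$, so parts (a) and (d) of Lemma~\ref{lem-block} yield
\[
d_{j+1}\le d(h^{(j)})+3\eta_jR_j\to0 .
\]
By \eqref{eq-stab}, the sequences $\{u_k\}$ and $\{h_k\}$ are Cauchy and have a common limit $\bar u$. We have $d(\bar u)=0$, and $U^*$ is closed, which proves (a). Finally, $\Delta_k\le K2^J$ by \eqref{eq-sup}, so (c) follows by dominated convergence. \qed

\section{Convergence Rates}

\subsection{Proof of Theorem~\ref{thm-A}}\label{app-A}

We keep the notation of Appendix~\ref{app-main}. Round $j$ has at most $(j^2+j+3)\,j^22^jM_j$ iterations. So if iteration $k\ge2$ belongs to round $j$, then $k\le Kj^{4+3/\nu}2^j$. Either $2^j\ge k$ or $j\le\log_2k$, and in both cases
\begin{equation}\label{eq-time}
2^j\ge N_k/K,
\end{equation}
where $K$ depends only on $q$. The trajectory and its nearest solutions lie in a random ball. Let $\mu$ be the constant of Assumption~\ref{as-sharp} for this ball, and let $\bar w\le K2^J$ be the supremum of the scales.

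(a) Let $\kappa=2^{-\gamma-6}$. Choose $J'$ such that \eqref{eq-late} and $\eta_j\le\kappa$ hold for all $j\ge J'$. Apply Lemma~\ref{lem-block}(e) to the last long block of such a round, and Lemma~\ref{lem-block}(a) to its short blocks. With $A=(12\bar w/(\kappa\mu))^{1/(p-1)}$, and using \eqref{eq-R}, we get
\[
d_{j+1}\le4\kappa R_j+A2^{-\gamma j}\le2^{-\gamma-1}d_j+\rho_j+A2^{-\gamma j}.
\]
Thus $y_j=2^{\gamma j}d_j$ satisfies $y_{j+1}\le y_j/2+K(1+A)$, and so $y_j\le y_{J'}+K(1+A)$ for $j\ge J'$. By \eqref{eq-stab} and \eqref{eq-sup}, for $k$ in round $j\ge J'$,
\begin{equation}\label{eq-rateA}
\Delta_k\le K(d_j+\rho_j)\le K\big(2^{J+\gamma J'}+A\big)2^{-\gamma j}.
\end{equation}
By \eqref{eq-sup}, the last bound on $\Delta_k$ also holds for $j<J'$. Together with \eqref{eq-time}, this proves (a).

(b) Let $\kappa=1/20$. Every block of round $j$ has $cM^\nu\ge j$. So in all late rounds, \eqref{eq-late} holds, $\eta_j\le\kappa$, and Lemma~\ref{lem-block}(e) applies with $\varepsilon=0$ to every block that completes. A late block of radius $r$ that completes therefore has $d(x^+)\le3\kappa r<r/6$. The next block has radius $r/2>3d(x^+)$. By Lemma~\ref{lem-block}(b) it cannot exit, so it completes too.

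Every late round contains a block that completes. Hence, from some time on, all blocks complete and the radius halves after each of them. For $k$ in a late round $j$, \eqref{eq-aj} then gives
\[
\Delta_k\le8a_j\le2^{\,j+1-2^{j-1}}.
\]
Now use \eqref{eq-time}.

(c) Here $\mu$ is deterministic. Since $\|F(h_k)\|\le\max\{C,D\}\,w$, we may also use the deterministic value $B=\max\{C,D\}$ in \eqref{eq-late}. As $R_j\le K2^J$, we can then take $J'\le J+K$. So the coefficient of $2^{-\gamma j}$ in \eqref{eq-rateA} is at most a constant times a fixed power of $2^J$. It has finite moments of all orders, and \eqref{eq-time} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm-B}}

The $t$-th block has $j+\ell=t+1$, so it fails to be good with probability at most $2(t+1)^{-2}$. By the Borel--Cantelli lemma, almost surely all late blocks are good. We work on this event.

\emph{Step 1: the counter $\ell$ is eventually constant.} Suppose instead that $\ell\to\infty$. Fix $z\in U^*$, and group together the blocks that have the same value of $\ell$. In each group all blocks but the last complete, so the radii halve. Let $r_{(\ell)}$ and $x_{(\ell)}$ be the first radius and the first point of the group, and put
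\[
Y_\ell=\max\{r_{(\ell)},\,6\|x_{(\ell)}-z\|\},\qquad \eta_\ell=\sqrt{5\Gamma}\,\ell^{-3/2}.
\]
Let $\ell$ be large. By Lemma~\ref{lem-block}(a), the initial and final points of all blocks of the group have distance from $z$ at most
\[
\|x_{(\ell)}-z\|+2\eta_\ell r_{(\ell)}\le(1+12\eta_\ell)Y_\ell/6 .
\]
If the last block saturates, then $r_{(\ell+1)}\le r_{(\ell)}$. If it exits, then Lemma~\ref{lem-block}(b) gives $r_{(\ell+1)}\le(1+12\eta_\ell)Y_\ell$. In both cases, $Y_{\ell+1}\le(1+12\eta_\ell)Y_\ell$.

Since $\sum_\ell\eta_\ell<\infty$, the iterates, radii and scales are bounded. Thus one finite $B$ and one $\mu>0$ serve for the whole trajectory. For large $\ell$, no block saturates, $M\ge\max\{8\Gamma,4B^2\}$, and $\eta_\ell\le\kappa:=1/20$. Moreover, we always have $r\ge2^{-j}$ and $cM^\nu\ge\ell\,2^{j(p-1)}$. So the quantity $\varepsilon$ in Lemma~\ref{lem-block}(e) satisfies
\[
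\varepsilon\le\Big(\frac{12w}{\kappa\mu\ell}\Big)^{1/(p-1)}2^{-j}\le\kappa r\qquad\text{for large }\ell .
\]
The radii are bounded, so the late blocks cannot all exit. Hence there are arbitrarily late blocks that complete. Such a block has $d(x^+)\le3\kappa r<r/6$. By Lemma~\ref{lem-block}(b), the next block, of radius $r/2$, cannot exit, so it completes as well. By induction, all later blocks complete. This contradicts $\ell\to\infty$.

\emph{Step 2: the rate.} By Step 1, all late blocks complete, and $r=\mathcal O(2^{-j})$. Hence the iterates converge to a common point $\bar u$, and $\Delta_k=\mathcal O(2^{-j})$ for $k$ in the block with counter $j$.

The trajectory is bounded, $c$ is eventually constant, and $M\to\infty$. The first inequality of Lemma~\ref{lem-block}(d), which holds for every $\eta$, and Assumption~\ref{as-sharp} give $d(h_k)\to0$ along a subsequence. So $\bar u\in U^*$.

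The block with counter $j$ has length $\mathcal O(2^{j/\gamma}\log j)$. Thus $k=\mathcal O(2^{j/\gamma}\log j)$ for every $k$ in it. Either $2^{j/\gamma}\ge k$ or $j\le\gamma\log_2k$, and in both cases $2^{-j}=\mathcal O((\log\log k/k)^\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm-C}}

By \eqref{eq-G}, we have $\|F(h_k)\|\le G$ and $\E[\|e_k\|^q\mid\cF_k]\le(2G)^q$. So Lemma~\ref{lem-block} applies with $\sigma=B=1$, $\Gamma=20$ and $\eta=\kappa=1/36$. In particular, good blocks do not saturate. We always have $r_t\ge\varrho_t$ and $r_t/2\le r_{t+1}\le2r_t$. The choice of $M$ makes Lemma~\ref{lem-block}(e) hold with $\varepsilon\le\kappa\varrho_t\le\kappa r_t$.

Since $L$ is constant, we cannot expect all late blocks to be good. We use a potential function to absorb the others. Let $x_t$ be the initial point of block $t$, let $d_t=d(x_t)$, and define
\[
\Psi_t=\max\Big\{r_t,\ \frac{36d_t^2}{r_t}\Big\}.
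\]
Note that $d_t\le\Psi_t/6$ and $\Psi_0\le36r_0$.

\begin{itemize}
\item If block $t$ is good and exits, then $r_t\le3d_t$. This gives $\Psi_t\ge4r_t$ and $d_{t+1}\le d_t+r_t/36\le\frac{13}{12}d_t$. As $r_{t+1}=2r_t$, we obtain $\Psi_{t+1}\le\frac23\Psi_t$.
\item If it is good and completes, then $d_{t+1}\le r_t/12$, so $36d_{t+1}^2/r_{t+1}\le r_t/2$. Hence $\Psi_{t+1}=r_{t+1}\le\max\{\Psi_t/2,\varrho_{t+1}\}$.
\item In every case, $d_{t+1}\le d_t+2r_t$. Hence $\Psi_{t+1}\le72(d_t+2r_t)^2/r_t\le338\,\Psi_t$.
\end{itemize}
Since $2e^{-16}\cdot338^2\le1/18$, these bounds give
\[
\E[\Psi_{t+1}^2]\le\Big(\frac49+\frac1{18}\Big)\E[\Psi_t^2]+\varrho_{t+1}^2=\frac12\E[\Psi_t^2]+\varrho_{t+1}^2 .
\]
By induction, $\E[\Psi_t^2]\le36^2\varrho_t^2$. Thus $\sum_t\Psi_t<\infty$ almost surely, and the iterates converge to a common point $\bar u\in U^*$.

Let $T_t$ be the sum of the numbers $LM$ over blocks $0,\dots,t-1$, which is deterministic. Every iteration $i\ge T_t$ belongs to block $t$ or a later one, so $\Delta_i\le4\sum_{l\ge t}\Psi_l$. By Minkowski's inequality,
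\[
\E\Big[\sup_{i\ge T_t}\Delta_i^2\Big]\le720^2\varrho_t^2 .
\]
Given $k\ge1$, choose $t$ with $T_t\le k<T_{t+1}$. Below, $K$ depends only on $p$ and $q$. If $p=1$, then $k\le K(G/\mu)^{1/\nu}(t+1)$, which gives the first bound. If $p>1$, summing a geometric series gives
\[
k\le K(t+1)+K(G/\mu)^{1/\nu}\varrho_t^{-1/\gamma}.
\]
Hence either $t+1\ge k/(2K)$ or $\varrho_t\le(2K)^\gamma(G/\mu)^{1/(p-1)}k^{-\gamma}$. This gives the second bound. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm-lower}}

Let the $\xi_k$ be independent and uniform on $(0,1)$. We use oracles that return zero most of the time, a device that goes back to \cite{ny}. In both parts we draw $u^*$ at random, independently of the samples and the seed. Fubini's theorem then gives a fixed $u^*$ with the stated property.

(a) Let $u^*=\sum_{i\ge1}2\omega_i3^{-i}$, where the $\omega_i$ are independent fair bits. For $j\ge0$, let $I_j$ be the closed interval of length $3^{-j}$ with left endpoint $\sum_{i\le j}2\omega_i3^{-i}$. These intervals decrease to $\{u^*\}$. Put $\pi_j=3^{-j/\gamma}$. Set $F(u^*)=\Phi(u^*,\xi)=0$, and for $u\in I_j\setminus I_{j+1}$ set
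\[
F(u)=3^{-j(p-1)}\sign(u-u^*),\qquad \Phi(u,\xi)=\frac{F(u)}{\pi_j}\,\mathbf 1\{\xi\le\pi_j\}.
\]
Then $F(u)(u-u^*)\ge|u-u^*|^p$, so $u^*$ is the only solution. Also, $\E|\Phi(u,\xi)|^q=\pi_j^{\nu q+1-q}=1$. Thus the problem belongs to $\mathcal P(p,q,1,1)$.

Let $A(j,k)$ be the event that $\xi_0,\dots,\xi_{k-1}$ all exceed $\pi_j$. Fix the seed and a sample sequence in this event. Among the first $k$ queries, those in $I_j$ return zero. Those outside $I_j$ return values determined by the query and $\omega_1,\dots,\omega_j$. By induction, $u_k$ is a function of $\omega_1,\dots,\omega_j$. The two possible intervals $I_{j+1}$ are at distance $3^{-j-1}$ from each other. So one value of $\omega_{j+1}$, determined by $\omega_1,\dots,\omega_j$, forces
\begin{equation}\label{eq-miss}
|u_k-u^*|\ge3^{-j}/6 .
\end{equation}

For the mean square bound, take the least $j$ with $k\pi_j\le1/2$. Then $3^{-j}\ge(2k)^{-\gamma}/3$ and $\Prob(A(j,k))\ge1/2$. So \eqref{eq-miss} holds with probability at least $1/4$, which gives the claim.

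For the almost sure bound, let $k_j=\lfloor(\log j)/(4\pi_j)\rfloor$. We claim that, almost surely, $A(j,k_j)$ occurs infinitely often. This is a weak form of a classical fact about minima of uniform variables~\cite{kiefer}, and we include a proof. For $i\ge2$, the events
\[
\{\xi_l>\pi_{i^2}\ \text{ for all }k_{(i-1)^2}\le l<k_{i^2}\}
\]
are independent. For large $i$, their probabilities are at least $\exp(-2\pi_{i^2}k_{i^2})\ge1/i$. So infinitely many of them occur. The probability that $\xi_l\le\pi_{i^2}$ for some $l<k_{(i-1)^2}$ is at most $3^{-(2i-1)/\gamma}\log i$, which is summable. The claim follows.

Now fix the seed and a sample sequence for which $A(j,k_j)$ occurs for infinitely many $j$. For each such $j$, the bit $\omega_{j+1}$ takes the value that forces \eqref{eq-miss} at $k=k_j$ with probability $1/2$, whatever the earlier bits are. Almost surely, this happens infinitely often. Finally, $\log\log k_j\sim\log j$, so $(\log\log k_j/k_j)^\gamma\sim4^\gamma3^{-j}$. This proves (a).

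(b) Let $u^*$ be uniform on $[0,1]$, and set
\[
F(u)=\mu\sign(u-u^*),\qquad \Phi(u,\xi)=\frac{F(u)}{\pi}\,\mathbf 1\{\xi\le\pi\}.
\]
Then $\E|\Phi(u,\xi)|^q\le\mu^q\pi^{1-q}=G^q$, so the problem belongs to $\mathcal P(1,q,\mu,G)$. Let $S_k$ be the number of $l<k$ with $\xi_l\le\pi$. Given the samples and the seed, $u_k$ takes at most $3^{S_k}$ values as $u^*$ varies. Hence, for $\delta>0$, the conditional probability that $|u_k-u^*|\le\delta3^{-S_k}$ is at most $2\delta$.

With $\delta=k^{-2}$, the Borel--Cantelli lemma and the limit $S_k/k\to\pi$ give the almost sure bound. With $\delta=1/4$, Jensen's inequality gives $\E|u_k-u^*|^2\ge\E[9^{-S_k}]/32\ge9^{-\pi k}/32$. \qed

\subsection{Proof of Proposition~\ref{prop-det}}

(a) We define $F$ along the trajectory. Given $u_k$ and $h_k\ne0$, put $F(h_k)=t_kh_k$, where $t_k\ge1$ is so large that \eqref{eq-plain} gives $|h_{k+1}|\ge|h_k|+1$ and $|u_{k+1}|\ge k$. Put $F(u)=u$ at all other points. The $h_k$ are distinct, and a bounded set contains only finitely many of them. So $F$ is well defined and satisfies Assumption~\ref{as-bdd}. Moreover, $U^*=\{0\}$ and $F(u)u\ge u^2$.

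(b) Choose $a>q$ with $1-1/a<\beta$. Let $\Phi(u,\xi)=F(u)+\xi$, where $\xi$ is symmetric and $\Prob(|\xi|\ge t)=\min\{1,t^{-a}\}$. Then $\E|\xi|^q<\infty$. By symmetry, for $k\ge1$,
\[
\Prob\big(|u_{k+1}-u_k|\ge k^{-\beta}\mid\cF_k\big)\ge\tfrac12\min\{1,(\alpha_kk^\beta)^a\}.
\]
If the right side were summable, H\"older's inequality would give
\[
\sum_{k\ge1}\alpha_k\le\Big(\sum_{k\ge1}(\alpha_kk^\beta)^a\Big)^{1/a}\Big(\sum_{k\ge1}k^{-\beta a/(a-1)}\Big)^{1-1/a}<\infty,
\]
contrary to the hypothesis. So the conditional probabilities have an infinite sum, and L\'evy's conditional Borel--Cantelli lemma proves the claim. \qed

\end{document}
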